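# The Cost of Equivariant Layers in Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant graph networks (IGNs) are built from permutation equivariant linear layers. They can express exactly those graph functions that respect the Weisfeiler–Leman (WL) test of the matching dimension. It has remained open whether this is their only limitation: if a WL-invariant function has a small unconstrained network, must it have a small IGN? For the 1-dimensional test the answer is yes.

We prove that, from dimension 2 on, the answer is yes **if and only if** every two disjoint languages in NP/poly can be separated by polynomial-size circuits. Consequently, if one-way functions exist, some graph property has polynomial-size networks and is exactly expressible with tensors of order 3, but has no polynomial-size IGN of any order. The uniform version addresses a question of Otto from the 1990s: fixed-point logic with counting captures WL-invariant polynomial time if and only if all disjoint NP pairs are P-separable. Both results come from an unconditional construction that stores an NP witness in a graph. Tensors of order 3 certify that the witness is valid, while tensors of much higher order learn nothing else about it.

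## 1 Introduction

We study the size of neural networks that compute a property $f$ of graphs on $n$ nodes. Such a property does not depend on the numbering of the nodes, and the usual way to respect this is to make every layer equivariant. Maron et al. (2019a) found all equivariant linear layers between tensors indexed by tuples of nodes. Composing these layers with pointwise activations gives the *invariant graph networks*, or IGNs. The *order* of an IGN is the largest order of its tensors.

The expressive power of IGNs is now understood. An IGN of order $k+1$ can compute $f$ exactly when $f$ is *$k$-WL invariant*, that is, constant on the equivalence classes of the $k$-dimensional WL test. However, the networks behind this statement end in a lookup table over the equivalence classes, so they may be exponentially large even when $f$ is easy. This leads to the following question.

> Suppose that $f$ is within the expressive power of IGNs of a fixed order, and that an unconstrained network of polynomial size computes it. Does an IGN of polynomial size compute it?

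A positive answer would make the WL test a complete account of what equivariant layers give up, to within polynomial factors. The answer is positive for $k=1$ (Otto, 1997b; Bhattacharyya, 2026). For higher orders, Bhattacharyya (2026) leaves the cost of symmetry open. The logical form of the question is older: it asks whether fixed-point logic with counting (FPC) defines all WL-invariant polynomial-time properties (Otto, 1997a).

In this paper we show that the question is equivalent to a classical one in complexity theory. For every $k\ge2$, the answer is positive exactly when all pairs of disjoint NP/poly languages can be separated by polynomial-size circuits (Theorem 3). It is therefore **negative if one-way functions exist**, already for $k=2$ and even if the IGN may use any order. Under a subexponential security assumption the gap is $n^{O(1)}$ against $2^{n^{\Omega(1)}}$. Some assumption is unavoidable here, because the same equivalence gives a positive answer if $\mathrm{NP}\subseteq\mathrm{P/poly}$. We prove the corresponding equivalence for FPC as well (Theorem 4).

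Hiding a bit from an IGN is easy: store it as the parity of a Cai–Fürer–Immerman graph. But the function that reads this bit is not WL invariant, since flipping the bit gives an equivalent graph. We need hidden data on which the WL test can enforce arbitrary constraints, although it cannot read the data.

Our main construction (Theorem 1) provides this. It turns an instance $y$ of an NP problem and a witness $w$ into a graph $G(y,w)$ with two features:

- From *every* graph that is 2-WL equivalent to $G(y,w)$, a witness for $y$ can be extracted in polynomial time.
- The output on $G(y,w)$ of any IGN of order up to $n^{\Omega(1)}$ can be computed from $y$ alone, in time polynomial in the size of the IGN.

The construction also rules out, under standard conjectures, efficient canonical forms for $k$-WL equivalence and any effective syntax for $k$-WL-invariant polynomial time (Theorem 5). Appendix B shows that the cost comes from constraining the layers, and not from requiring the network as a whole to be invariant. Our hard properties are artificial and our constants are large, so we make no claim about particular learning benchmarks.

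## 2 Previous work

**Expressive power of IGNs.** IGNs of sufficiently high order are universal (Maron et al., 2019c; Keriven & Peyré, 2019). Those of order $k+1$ distinguish the same graphs as $k$-WL, where 1-WL denotes color refinement (Maron et al., 2019b; Geerts & Reutter, 2022). Azizian & Lelarge (2021) turn such separation results into approximation theorems. These works do not compare the size of an IGN with that of an unconstrained network for the same function.

**Symmetric computation.** Anderson & Dawar (2017) show that uniform polynomial-size symmetric threshold circuits have exactly the power of FPC. The standard lower bounds for these models, from Cai et al. (1992) to Dawar & Wilsenach (2020), exhibit WL-equivalent inputs on which the target differs. That method cannot apply to a WL-invariant target. In the other direction, Bhattacharyya (2026) compiles any network for a 1-WL-invariant function into a symmetric one at low cost, by reconstructing a graph from its 1-WL invariant.

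**Capturing and canonization.** Otto (1997a) studies whether WL-invariant polynomial time can be captured by a logic, and relates this to canonization. He solves the two-variable case, which is $k=1$ (Otto, 1997b). For logics *without* counting, Grohe (1998) shows that efficient canonization with three or more variables implies $\mathrm{NP}\subseteq\mathrm{P/poly}$. Our equivalences are in the spirit of Abiteboul & Vianu (1995), who identified a question about fixed-point logics with P versus PSPACE. Inseparable NP pairs were studied by Grollmann & Selman (1988) as a basis for cryptography.

**Borrowed techniques.** Moving a parity defect along a path is the idea of Cai et al. (1992), and keeping it away from a set of marked nodes is the robber strategy of Dawar & Richerby (2007). Encodings of witnesses that can be checked locally but reveal nothing locally go back to Dwork et al. (1992). Our masking of products resembles that of Ishai et al. (2003). Such encodings hide a witness from an observer who reads a few symbols, whereas an IGN reads its entire input. The new step is to realize the hiding by graph isomorphisms while keeping validity expressible with three variables.

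## 3 Hiding a witness from equivariant layers

We first fix notation. Graphs are simple and undirected. An *ordinary network* $N$ alternates affine maps with rational coefficients and ReLU activations. Its size $|N|$ is the number of neurons, inputs included, plus the total binary length of its coefficients. It *computes* a Boolean function if its output exceeds $1/2$ exactly where the function is $1$. On Boolean inputs, ordinary networks and Boolean circuits simulate each other with polynomial overhead.

An *IGN* is an ordinary network whose input is the adjacency matrix, whose $\ell$-th layer is a tensor in $\mathbb R^{n^{k_\ell}\times d_\ell}$, whose output is a scalar, and whose affine maps are equivariant. A layer thus has the form

$$h^{\ell+1}(\mathbf v)=\mathrm{ReLU}\Big(b^\ell(\mathbf v)+\sum_{\mathbf u\in[n]^{k_\ell}}W^\ell(\mathbf v,\mathbf u)\,h^\ell(\mathbf u)\Big),\qquad \mathbf v\in[n]^{k_{\ell+1}},\tag{1}$$

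with the ReLU omitted in the last layer. The matrices $W^\ell$ and vectors $b^\ell$ depend only on the equality pattern of their arguments (Maron et al., 2019a). The order is $K=\max_\ell k_\ell$, and $|N|\ge n^K$.

Let $\mathsf C^K$ be first-order logic with $K$ variables and counting quantifiers $\exists^{\ge j}$. Two graphs are $k$-WL equivalent, written $G\equiv_kH$, if and only if they satisfy the same $\mathsf C^{k+1}$ sentences (Cai et al., 1992). Every $\mathsf C^K$ sentence is computed by an IGN of order $K$ (Lemma 1 in Appendix A).

Throughout this section, $C(y,w)$ is a circuit of NAND gates with $s$ wires, one for each input and one for each gate. Its output is a gate. We call $w$ a *witness* for $y$ if $C(y,w)=1$.

### 3.1 Local checks

Let $I$ consist of the wires and an extra index $0$. For a gate $g$ with input wires $i,j$ and output wire $l$, put $I_g=\{0,i,j,l\}$ and define a bilinear form on $\mathbb F_2^I$ by

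$$\beta_g(a,b)=a_ib_j+a_lb_0+a_0b_0 .$$

The set $P\subseteq I$ of *public* indices consists of $0$, the output wire, and the wires of $y$. Put $\pi_i=1$ for the first two, and $\pi_i=y_i$ for the wires of $y$. A *solution* for $y$ is a vector $\alpha\in\mathbb F_2^I$ such that

$$\alpha_i=\pi_i\ \text{ for all } i\in P,\qquad \beta_g(\alpha,\alpha)=0\ \text{ for all } g.\tag{2}$$

Since $\alpha_0=1$, the equation for $g$ says $\alpha_l=1+\alpha_i\alpha_j$. Hence the solutions are exactly the lists of wire values of accepting computations on $y$.

We spread a solution over the $M\times M$ grid, where $M\ge2$. Its vertices $x,z$ are called *sites*, and its edges $p,q\in E$ are called *links*. Fix a site $o$. For a function $t$ on links, write $\partial t(x)=\sum_{p\ni x}t_p$.

A *transcript* assigns values in $\mathbb F_2$ to the *symbols*

$$\lambda_{x,i}\ \ (i\in I),\qquad \mu_{p,i}\ \ (i\in P),\qquad \rho^g_{x,q},\qquad \kappa^g_{p,z}.$$

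Write $\lambda_x=(\lambda_{x,i})_{i\in I}$. The *checks* for $y$ are the following equations, for all sites $x,z$, all $i\in P$ and all gates $g$:

$$\lambda_{x,i}+\sum_{p\ni x}\mu_{p,i}=[x=o]\,\pi_i,\tag{3a}$$

$$\beta_g(\lambda_x,\lambda_z)=\sum_{q\ni z}\rho^g_{x,q}+\sum_{p\ni x}\kappa^g_{p,z}.\tag{3b}$$

**Proposition 1.** *If a transcript passes all checks for $y$, then $\alpha=\sum_x\lambda_x$ is a solution for $y$.*

*Proof.* Sum (3a) over $x$, and sum (3b) over $x$ and $z$. Every link has two endpoints, so all the symbols $\mu,\rho,\kappa$ cancel. What remains is (2). ∎

Next we produce many transcripts from one solution. They are parametrized by *coins* $\xi_{p,i}$ and $\zeta^g_{p,q}$ with values in $\mathbb F_2$, where $i\in I$ and $(p,q)\in E^2$. Write $\xi_p=(\xi_{p,i})_{i\in I}$. For $t\in\mathbb F_2^E$, define the *defect*

$$d_t(x)=[x=o]+\partial t(x).$$

For a solution $\alpha$, let $\mathcal T_{\alpha,t}(\xi,\zeta)$ be the transcript

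$$\begin{aligned}
\lambda_x&=d_t(x)\,\alpha+\partial\xi(x), &\qquad \rho^g_{x,q}&=\beta_g(\lambda_x,\xi_q)+\sum_{p\ni x}\zeta^g_{p,q},\\
\mu_{p,i}&=\xi_{p,i}+t_p\pi_i, & \kappa^g_{p,z}&=d_t(z)\,\beta_g(\xi_p,\alpha)+\sum_{q\ni z}\zeta^g_{p,q}.
\end{aligned}\tag{4}$$

The solution appears in (4) only at sites where the defect is nonzero. To move the defect, we use for each $u\in\mathbb F_2^E$ the following bijection $\Gamma_u$ of coin assignments:

$$\xi_p\mapsto\xi_p+u_p\,\alpha,\qquad \zeta^g_{p,q}\mapsto\zeta^g_{p,q}+u_q\,\beta_g(\xi_p,\alpha).\tag{5}$$

**Proposition 2.** *Let $\alpha$ be a solution for $y$. Every transcript $\mathcal T_{\alpha,t}(\xi,\zeta)$ passes all checks for $y$. Moreover, $\mathcal T_{\alpha,t+u}\circ\Gamma_u=\mathcal T_{\alpha,t}$ for all $t,u$.*

*Proof.* The left side of (3a) is $(d_t(x)+\partial t(x))\pi_i=[x=o]\pi_i$. On the right side of (3b) the coins $\zeta$ cancel, leaving

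$$\beta_g(\lambda_x,\partial\xi(z))+d_t(z)\,\beta_g(\partial\xi(x),\alpha).$$

This differs from $\beta_g(\lambda_x,\lambda_z)$ by $d_t(x)d_t(z)\beta_g(\alpha,\alpha)=0$.

Now replace $t$ by $t+u$ and apply $\Gamma_u$, noting that $d_{t+u}=d_t+\partial u$.

- Both terms of $\lambda_x$ change by $\partial u(x)\alpha$.
- Both terms of $\mu_{p,i}$ change by $u_p\pi_i$.
- The symbol $\rho^g_{x,q}$ changes by $u_q\beta_g(\lambda_x+\partial\xi(x),\alpha)=u_qd_t(x)\beta_g(\alpha,\alpha)=0$.
- The value $\beta_g(\xi_p,\alpha)$ is unchanged, because $\beta_g(\alpha,\alpha)=0$. So both terms of $\kappa^g_{p,z}$ change by $\partial u(z)\beta_g(\xi_p,\alpha)$.

Thus every symbol keeps its value. ∎

### 3.2 From transcripts to graphs

Our graph records the formulas (4) for all values of the coins at once.

Call a set of coins *closed* if, whenever it contains $\zeta^g_{p,q}$, it also contains $\xi_{p,i}$ for all $i\in I_g$. Unions and intersections of closed sets are closed. Each symbol $\sigma$ has a closed *scope* $S_\sigma$ that contains all the coins on which its formula depends:

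| symbol | scope |
|---|---|
| $\lambda_{x,i}$ | $\xi_{p,i}$ for $p\ni x$ |
| $\mu_{p,i}$ | $\xi_{p,i}$ |
| $\rho^g_{x,q}$ | $\xi_{p,i},\ \xi_{q,i},\ \zeta^g_{p,q}$ for $p\ni x$ and $i\in I_g$ |
| $\kappa^g_{p,z}$ | $\xi_{p,i},\ \zeta^g_{p,q}$ for $q\ni z$ and $i\in I_g$ |

The scope of a check is the union of the scopes of its symbols. In (3b) only the coordinates in $I_g$ of $\lambda_x$ and $\lambda_z$ count. Let $\mathcal S$ be the family of all closed subsets of scopes of symbols and checks. For $S\in\mathcal S$, let $E(S)$ be the set of links that occur as an index of a coin in $S$. Then $|S|\le48$, $|E(S)|\le8$ and $|\mathcal S|=O(sM^4)$.

The graph $G_{\alpha,t}$ is built as follows.

1. For each $S\in\mathcal S$ there is a set of nodes $V_S=\{(S,r):r\in\mathbb F_2^S\}$. The node $(S,r)$ is joined to $(T,r|_T)$ for each closed $T\subsetneq S$.
2. There is one *anchor* node for each $S\in\mathcal S$ and one for each symbol. The anchors are numbered $1,\dots,R$, and anchor $j$ has $j+1$ pendant leaves.
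3. The anchor of $S$ is joined to all of $V_S$.
4. The anchor of $\sigma$ is joined to $(S_\sigma,r)$ exactly when formula (4) for $\sigma$ has value $1$ at $r$.

Isolated nodes bring the total to any prescribed $n\ge n_0$, where $n_0=O(s^2M^8)$ and $n_0\ge256$. Only the edges in step 4 depend on $y,\alpha,t$. We define $G(y,w)=G_{\alpha,0}$, where $\alpha$ is the solution given by $w$.

We now describe a sentence $\varphi_y$ about an arbitrary graph $H$. It is the conjunction of the following conditions, in which $S,T,U$ range over $\mathcal S$.

- **(A0)** For each $j\le R$, exactly one node has exactly $j+1$ neighbors of degree one. We call it anchor $j$, and let $V_S$ be the set of neighbors of the anchor of $S$ that have degree at least two. The sets $V_S$ are pairwise disjoint, and $|V_\emptyset|=1$.
- **(A1)** For $T\subsetneq S$, each $v\in V_S$ has exactly one neighbor in $V_T$, denoted $v|_T$. Each node of $V_T$ arises in this way. We also put $v|_S=v$.
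- **(A2)** For $U\subsetneq T\subsetneq S$ and $v\in V_S$, we have $(v|_T)|_U=v|_U$.
- **(A3)** Suppose $S=T\cup U$ with $T,U\subsetneq S$. If $a\in V_T$ and $b\in V_U$ have a common neighbor in $V_{T\cap U}$, then they have exactly one common neighbor in $V_S$.
- **(A4)** For $v\in V_{S_\sigma}$, let $\sigma(v)$ indicate whether $v$ is adjacent to the anchor of $\sigma$. For every check with scope $S$ and every $v\in V_S$, the values $\sigma(v|_{S_\sigma})$ of its symbols satisfy the check.

Being anchor $j$, lying in $V_S$, and being adjacent to a given anchor are all definable with two variables. Conditions (A0), (A1) and (A4) therefore need two variables, and (A2) and (A3) need three. So $\varphi_y$ is a $\mathsf C^3$ sentence of length $\mathrm{poly}(n)$. The bit $y_i$ occurs only in the check (3a) for $i$ at the site $o$. We may therefore write

$$\varphi_y=\varphi_*\wedge\bigwedge_i\varphi_{i,y_i},\tag{6}$$

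where $\varphi_*$ does not depend on $y$.

**Proposition 3.** *The graph $G(y,w)$ satisfies $\varphi_y$. Any graph $H$ satisfies $\varphi_y$ for at most one $y$. In polynomial time one can decide whether such a $y$ exists and, if so, find it together with a witness.*

*Proof.* In $G(y,w)$, the nodes of degree one are exactly the pendant leaves. Conditions (A0)–(A3) then hold by construction, and (A4) holds by Proposition 2.

If $H$ satisfies $\varphi_*$, then all the sets $V_S$ are nonempty by (A0) and (A1). Hence $\varphi_{i,0}$ and $\varphi_{i,1}$ cannot both hold. This shows that $y$ is unique, and that it can be found by evaluating the sentences in (6).

Suppose that $H$ satisfies $\varphi_y$. By induction on $|S|$ we choose nodes $v_S\in V_S$ such that $v_S|_T=v_T$ for all closed $T\subseteq S$. The choice of $v_\emptyset$ is forced. For $S\ne\emptyset$ there are two cases.

If $S$ has only one maximal proper closed subset $T$, use (A1) to choose any $v_S$ with $v_S|_T=v_T$. All proper closed subsets of $S$ lie in $T$, so (A2) gives the required compatibility.

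Otherwise take two such subsets $T\ne U$. Then $S=T\cup U$, and both $v_T$ and $v_U$ restrict to $v_{T\cap U}$. Let $v_S$ be their common neighbor given by (A3). Consider a closed set $Z\subsetneq S$. If $Z\subseteq T$ or $Z\subseteq U$, then $v_S|_Z=v_Z$ by (A2). If not, $Z$ is the union of its proper closed subsets $Z\cap T$ and $Z\cap U$. Both $v_S|_Z$ and $v_Z$ restrict to $v_{Z\cap T}$ and to $v_{Z\cap U}$, so they are equal by the uniqueness in (A3).

By (A4), the transcript $\sigma\mapsto\sigma(v_{S_\sigma})$ passes every check. Proposition 1 now gives a solution, and hence a witness. All steps take polynomial time. ∎

The first case of the induction makes an arbitrary choice, for example the node with the smallest number. The extraction thus breaks symmetry. We show next that equivariant layers have no substitute for this.

### 3.3 Simulating equivariant layers

Partition the nodes of $G_{\alpha,t}$ into *cells*: the sets $V_S$, and a singleton for every other node. The links of the cell $V_S$ are $E(S)$, and the other cells have no links. For a tuple of nodes $\mathbf v$, let $E(\mathbf v)$ be the union of the links of the cells of its entries.

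Since $S$ is closed, (5) defines a bijection of $\mathbb F_2^S$, and these bijections commute with restriction. Apply them on each $V_S$ and fix all other nodes. By Proposition 2:

> **(∗)** There is an isomorphism $G_{\alpha,t}\to G_{\alpha,t+u}$ that maps each cell to itself. It fixes every tuple $\mathbf v$ for which $u$ vanishes on $E(\mathbf v)$.

A row or column of the grid is *free* for a set of links $F$ if it contains no endpoint of a link in $F$. Call $t$ *clear of $F$* if $d_t$ is the indicator of a single site, and this site lies in a row that is free for $F$. Call $\tau\in\mathbb F_2^F$ *admissible* if it is the restriction of some $t$ that is clear of $F$. Admissibility can be decided, and such a $t$ found, by solving one linear system for each site. These notions do not involve $y$ or $\alpha$.

We need one more observation.

> **(∗∗)** Suppose $F\subseteq F'$ and $2|F'|<M$. Every admissible $\tau\in\mathbb F_2^F$ extends, in polynomial time, to some $t'$ that is clear of $F'$.

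Indeed, take an extension $t$ that is clear of $F$. Some row and some column are free for $F'$, and hence for $F$. Walk from the defect of $t$ along its own row to this column, and then along the column to this row. The path uses no link of $F$. Adding its indicator to $t$ gives $t'$.

**Proposition 4.** *Let $N$ be an IGN on $n$ nodes of order $K<M/32$. In time $\mathrm{poly}(|N|)$ one can construct an ordinary network $N'$ such that $N'(y)=N(G(y,w))$ whenever $C(y,w)=1$.*

*Proof.* Let $h^\ell_{\alpha,t}$ denote the features of $N$ on $G_{\alpha,t}$. For each tuple $\mathbf v$ of layer $\ell$ and each admissible $\tau\in\mathbb F_2^{E(\mathbf v)}$, we define a vector $\hat h^\ell(\mathbf v,\tau)$ as a function of $y$. We show by induction on $\ell$ that

$$h^\ell_{\alpha,t}(\mathbf v)=\hat h^\ell(\mathbf v,\tau)\quad\text{for every solution $\alpha$ for $y$ and every $t$ extending $\tau$.}\tag{7}$$

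*The input layer.* Here $\mathbf v$ is a pair of nodes. By (∗), its adjacency entry is the same for all $t$ extending $\tau$, so we may take $t$ clear of $E(\mathbf v)$. The entry is a constant unless the pair consists of a node $(S_\sigma,r)$ and the anchor of $\sigma$. In that case, any site at which formula (4) for $\sigma$ uses $d_t$ is an endpoint of a link in $E(S_\sigma)$. So $d_t$ vanishes there, and $\alpha$ drops out of the formula. For given $r$ and $\tau$, the entry is one of $0$, $1$, $y_i$ and $1-y_i$. We take this as $\hat h^0(\mathbf v,\tau)$.

*The induction step.* Fix $\mathbf v\in[n]^{k_{\ell+1}}$ and an admissible $\tau$. Split the sum in (1) over the products $B$ of $k_\ell$ cells, and put

$$\Sigma_B(t)=\sum_{\mathbf u\in B}W^\ell(\mathbf v,\mathbf u)\,h^\ell_{\alpha,t}(\mathbf u).$$

We claim that $\Sigma_B(t)=\Sigma_B(t')$ whenever $t$ and $t'$ both extend $\tau$. Let $\gamma:G_{\alpha,t}\to G_{\alpha,t'}$ be the isomorphism in (∗). It permutes $B$ and fixes $\mathbf v$. Equivariance gives

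$$h^\ell_{\alpha,t'}(\gamma\mathbf u)=h^\ell_{\alpha,t}(\mathbf u),\qquad W^\ell(\mathbf v,\gamma\mathbf u)=W^\ell(\gamma\mathbf v,\gamma\mathbf u)=W^\ell(\mathbf v,\mathbf u),$$

which proves the claim.

We may therefore place the defect differently for each $B$. All tuples in $B$ have the same set of links $E(B)$, and $|E(\mathbf v)\cup E(B)|\le16K<M/2$. By (∗∗), choose an extension $t_B$ of $\tau$ that is clear of this union. Its restriction to $E(B)$ is admissible, so the induction hypothesis evaluates $\Sigma_B(t_B)$. Hence (7) holds with

$$\hat h^{\ell+1}(\mathbf v,\tau)=\mathrm{ReLU}\Big(b^\ell(\mathbf v)+\sum_B\sum_{\mathbf u\in B}W^\ell(\mathbf v,\mathbf u)\,\hat h^\ell\big(\mathbf u,\,t_B|_{E(B)}\big)\Big),\tag{8}$$

again without the ReLU in the last layer.

At the output, $\mathbf v$ and $\tau$ are empty, and $\tau$ is admissible because $t=0$ is clear of the empty set. So (7) gives $N(G_{\alpha,0})$. The choices $t_B$ do not depend on $y$, and (8) therefore describes a single network $N'$ with input $y$. It has at most $2^{8K}\le n^K\le|N|$ copies of each neuron of $N$, and its wiring is computable in polynomial time. ∎

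The simulation reuses the weights of $N$ and uses no property of ReLU. It applies equally to real weights and other activations.

Propositions 3 and 4 together give the encoding.

**Theorem 1.** *Let $C$ be a circuit with $s$ wires, let $M\ge2$, and let $n\ge n_0=O(s^2M^8)$. There are $\mathsf C^3$ sentences $\varphi_y$, and $n$-node graphs $G(y,w)$ for $C(y,w)=1$, all computable in time $\mathrm{poly}(n)$, such that:*

1. *$G(y,w)$ satisfies $\varphi_y$, and no graph satisfies $\varphi_y$ for two values of $y$.*
2. *Given an $n$-node graph, one can decide in polynomial time whether it satisfies some $\varphi_y$ and, if so, find $y$ and a witness for $y$.*
3. *Given $y$ and an IGN $N$ of order less than $M/32$, one can compute in time $\mathrm{poly}(|N|)$ a number that equals $N(G(y,w))$ for every witness $w$.*

*In particular, if $M>32(k+1)$, then $G(y,w)\equiv_kG(y,w')$ for all witnesses $w,w'$ for $y$.*

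The last assertion follows from part 3 and Lemma 1.

## 4 The cost of equivariant layers

Call $C$ a *labeling circuit* if, for each $y$, all witnesses for $y$ have the same first bit. This bit is the *label* of $y$. Let $\mathrm{sep}(C)$ be the least size of a Boolean circuit that outputs the label of every $y$ that has a witness.

Two disjoint languages $L_0,L_1$ in NP/poly give a polynomial-size labeling circuit $C_m$ for each input length $m$. A witness consists of a bit $b$ and a certificate that $y\in L_b$. We call the pair *separable* if $\mathrm{sep}(C_m)$ is polynomially bounded.

The next theorem realizes $\mathrm{sep}(C)$, up to polynomials, as the IGN size of an easy 2-WL-invariant property.

**Theorem 2.** *Let $C$ be a labeling circuit with $s$ wires. For every $n\ge n_0=O(s^{10})$ there is a property $f$ of $n$-node graphs such that:*

1. *$f$ is 2-WL invariant.*
2. *An ordinary network of size $\mathrm{poly}(n)$ computes $f$.*
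3. *An IGN of order 3 and size $\mathrm{poly}(n,\mathrm{sep}(C))$ computes $f$.*
4. *Every IGN $N$ that computes $f$, of any order, satisfies $\mathrm{sep}(C)\le\mathrm{poly}(|N|)$.*

*The polynomials do not depend on $C$.*

*Proof.* Apply Theorem 1 with $M=s$. Let $f(H)=1$ if and only if $H$ satisfies $\varphi_y$ for some $y$ with label $1$. This is a disjunction of $\mathsf C^3$ sentences, which proves part 1.

For part 2, run the algorithm of Theorem 1(2). Output $0$ if it finds no $y$, and otherwise output the first bit of the extracted witness.

For part 3, use Lemma 1 to evaluate $\varphi_*$ and all the sentences $\varphi_{i,0},\varphi_{i,1}$ of (6) with tensors of order 3. These values determine whether some $\varphi_y$ holds, and for which $y$. Such a $y$ has a witness. Layers of order zero can therefore find its label by running a circuit of size $\mathrm{sep}(C)$.

For part 4, let $K$ be the order of $N$, and note that $f(G(y,w))$ is the label of $y$. If $K<s/32$, Theorem 1(3) gives a circuit of size $\mathrm{poly}(|N|)$ for the label. Otherwise $|N|\ge256^K\ge2^{s/4}$. Since $y$ has at most $s$ bits, a lookup table then has size $\mathrm{poly}(|N|)$. ∎

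For the converse direction we use the standard WL invariant. For fixed $k$, this is a string $\mathrm{Inv}_k(G)$ that determines the $\equiv_k$-class of $G$ and is determined by it. It is computable in polynomial time, and also by polynomial-size IGNs. Appendix A states these facts precisely. We obtain the main result.

**Theorem 3.** *For every fixed $k\ge2$, the following are equivalent.*

- *(a) Every $k$-WL-invariant graph property that has ordinary networks of polynomial size also has IGNs of polynomial size.*
- *(b) Every pair of disjoint languages in NP/poly is separable.*

*Proof.* Assume (a), and let $C_m$ be the labeling circuits of a disjoint pair. Choose a strictly increasing polynomial $n(m)$ that is large enough for Theorem 2. On graphs with $n(m)$ nodes, let $f$ be the property obtained from $C_m$. On all other graphs let $f=0$. Then $f$ is 2-WL invariant, hence $k$-WL invariant, and it has ordinary networks of polynomial size. By (a) and Theorem 2(4), $\mathrm{sep}(C_m)$ is polynomially bounded.

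Assume (b), and let $f$ satisfy the hypotheses of (a). The languages

$$L_b=\{\mathrm{Inv}_k(G):f(G)=b\},\qquad b\in\{0,1\},\tag{9}$$

are in NP/poly, with $G$ as the certificate. They are disjoint because $f$ is $k$-WL invariant. Compute $\mathrm{Inv}_k(G)$ with equivariant layers, and apply a polynomial-size separating circuit in layers of order zero. The resulting IGN computes $f$. ∎

**Corollary 1.** *Suppose there are one-way functions secure against polynomial-size circuits. Then some 2-WL-invariant graph property has ordinary networks of polynomial size but no IGNs of polynomial size. If there is a length-tripling pseudorandom generator that is secure against size $2^{m^\varepsilon}$ on $m$-bit seeds, for some $\varepsilon>0$, then the IGN size can be made $2^{n^{\Omega(1)}}$.*

*Proof.* We use the commitment scheme of Naor (1991). By Håstad et al. (1999), one-way functions give a pseudorandom generator $\mathcal G:\{0,1\}^m\to\{0,1\}^{3m}$. Since $2^{2m}<2^{3m}$, some string $r$ is not the sum modulo 2 of two outputs of $\mathcal G$. Let $C_m$ accept $y$ with witness $(b,a)$ if $y=\mathcal G(a)+br$. By the choice of $r$, this is a labeling circuit.

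Suppose that a circuit $D$ computes the label. On outputs of $\mathcal G$, the tests $D(\cdot)$ and $D(\cdot+r)$ accept with probabilities $0$ and $1$. On uniform strings they accept with equal probability. So one of them distinguishes $\mathcal G$ from uniform with advantage at least $1/2$. Hence $\mathrm{sep}(C_m)$ is superpolynomial, or $2^{m^{\Omega(1)}}$ under the stronger assumption. For each $n$, apply Theorem 2 with $m=\lfloor n^\delta\rfloor$, where $\delta>0$ is a sufficiently small constant. ∎

## 5 Generalizations to logics and canonical forms

Theorem 1 is uniform, so it also applies to single algorithms that handle graphs of all sizes. The properties of finite graphs that are $k$-WL invariant for some $k$ are those definable in the infinitary counting logic $\mathsf C^\omega_{\infty\omega}$. Every FPC property is of this kind and is decidable in polynomial time. Otto's question asks for the converse.

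**Theorem 4.** *The following are equivalent.*

- *(a) On graphs, $\mathrm{FPC}=\mathrm{PTIME}\cap\mathsf C^\omega_{\infty\omega}$.*
- *(b) Every 2-WL-invariant polynomial-time graph property is definable in FPC.*
- *(c) Every two disjoint NP languages are separated by a language in P.*

*Proof.* Clearly (a) implies (b).

Assume (b). For a disjoint NP pair, the circuits $C_m$ are constructible in polynomial time. The property $f$ in the proof of Theorem 3 is then decidable in polynomial time, and so it is definable in FPC. By Fact 1 and Lemma 1 in Appendix A, it has IGNs of a fixed order $K$ that are constructible in polynomial time. For $m>32K$, Theorem 1(3) computes the label of $y$ in polynomial time. A finite table handles shorter inputs. This proves (c).

Assume (c), and let $f$ be $k$-WL invariant and decidable in polynomial time. The languages (9) are then in NP, so $f(G)$ is a polynomial-time function of $\mathrm{Inv}_k(G)$. By Fact 2 in Appendix A, $f$ is definable in FPC. ∎

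Statement (c) holds if $\mathrm P=\mathrm{NP}$. It fails if $\mathrm P\ne\mathrm{NP}\cap\mathrm{coNP}$, and also if $\mathrm P\ne\mathrm{UP}$ (Grollmann & Selman, 1988). For example, a positive answer to Otto's question would put integer factoring in polynomial time.

One might still hope to obtain the efficient WL-invariant properties from some other model. There are two natural ways to try.

- A *$k$-WL canonizer* is a map $c$ on graphs such that $c(G)\equiv_kG$, and $c(G)=c(H)$ whenever $G\equiv_kH$. Any network composed with $c$ is $k$-WL invariant.
- An *effective syntax* for $k$-WL-invariant polynomial time is a computable list of machines $Q_1,Q_2,\dots$, each deciding a $k$-WL-invariant property. Every such property in P must be decided in polynomial time by some $Q_j$.

Recall that a disjoint NP pair $(U_0,U_1)$ is *complete* if, for every disjoint NP pair $(L_0,L_1)$, some polynomial-time map sends $L_0$ into $U_0$ and $L_1$ into $U_1$. It is conjectured that no complete pair exists (Pudlák, 2017).

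**Theorem 5.** *Fix $k\ge2$.*

1. *If a $k$-WL canonizer has polynomial-size circuits, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*
2. *If $k$-WL-invariant polynomial time has an effective syntax, then there is a complete disjoint NP pair.*

*Proof.* For part 1, let $y$ be a pair of propositional formulas of length $m$, listed in lexicographic order. Let a witness be an assignment that satisfies at least one of them. Apply Theorem 1 with a constant $M>32(k+1)$. The graph $c(G(y,w))$ satisfies $\varphi_y$ and does not depend on $w$. Extraction therefore turns any witness into a witness $w^*(y)$ that depends only on $y$.

We finish with the tournament argument of Ko (1983). Say that $F$ *covers* $F'$ if the witness $w^*$ of their pair satisfies $F'$. Of any two satisfiable formulas, equal or not, one covers the other. So every nonempty set of satisfiable formulas has a member that covers at least half of the set. Greedily, at most $m+1$ satisfiable formulas cover all satisfiable formulas of length $m$. Take these, each with a satisfying assignment, as advice. Given $F'$, compute $w^*$ for its pair with each advice formula, and accept if one of the results satisfies $F'$. This decides satisfiability.

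For part 2, consider tuples $(j,C,y,1^n,1^r)$ in which $C$ has $s>32(k+1)$ wires, $n\ge n_0$ for $M=s$, and $Q_j$ is listed within $r$ steps. Put such a tuple in $U_b$ if, for some witness $w$, the machine $Q_j$ outputs $b$ on $G(y,w)$ within $r$ steps. Both $U_0$ and $U_1$ are in NP. They are disjoint, because the graphs $G(y,w)$ for different witnesses are $k$-WL equivalent.

Given a disjoint NP pair $(L_0,L_1)$, some $Q_j$ decides in polynomial time the property $f$ used in the proof of Theorem 4. For a sufficiently large polynomial $r$, the map

$$y\mapsto\big(j,\,C_m,\,y,\,1^{n(m)},\,1^{r(m)}\big),\qquad m=|y|,$$

sends $L_b$ into $U_b$ whenever $m>32(k+1)$. Both $U_b$ are nonempty, since the list includes machines for the constant properties. A finite table therefore handles shorter inputs. ∎

## Appendix A. Implementing counting logic with equivariant layers

The following translation is standard. We represent formulas as directed acyclic graphs, so a repeated subformula is counted once.

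**Lemma 1.** *Fix $K\ge2$. From a $\mathsf C^K$ sentence $\psi$ and a number $n$, one can construct in time $\mathrm{poly}(|\psi|,n)$ an IGN of order $K$ that outputs the truth value of $\psi$ on $n$-node graphs.*

*Proof.* Store each subformula as a $0/1$ channel on $[n]^K$, and copy earlier channels forward. Adjacency atoms are equivariant linear functions of the input, and equality atoms are equivariant biases. Negation is $1-a$, and conjunction is $\mathrm{ReLU}(a+b-1)$. For $\exists^{\ge j}$, sum along the quantified axis and broadcast the sum $\Sigma$ back. The truth value is then $\mathrm{ReLU}(\Sigma-j+1)-\mathrm{ReLU}(\Sigma-j)$. Finally, average the channel of $\psi$ over all tuples. ∎

We use two known facts about FPC (Grädel & Otto, 1993; Otto, 1997a; see also Anderson & Dawar, 2017).

**Fact 1.** *For every FPC formula without free node variables there is a constant $K$ with the following property. Given $n$ and values for its free number variables, one can construct in time $\mathrm{poly}(n)$ a $\mathsf C^K$ sentence that is equivalent to it on $n$-node graphs.*

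This is the usual unfolding of the polynomially many fixed-point stages, with number variables replaced by their values.

**Fact 2.** *For every $k$ there is a polynomial-time computable string $\mathrm{Inv}_k(G)$ such that $\mathrm{Inv}_k(G)=\mathrm{Inv}_k(H)$ if and only if $G\equiv_kH$. Its bits are defined by an FPC formula with free number variables. Every polynomial-time property of $\mathrm{Inv}_k(G)$ is definable in FPC.*

We pad $\mathrm{Inv}_k(G)$ so that its length is a strictly increasing polynomial in $n$. Fact 1 and Lemma 1 then give polynomial-size IGNs for all of its bits, as used in Theorem 3.

## Appendix B. Invariance without equivariant layers

The ordinary networks of Theorem 2 are invariant on adjacency matrices. Here we show that they can be made exactly invariant on all real matrices, so the gap in Corollary 1 is a gap between two kinds of invariant networks. We use the level sets that define the Lovász extension (Lovász, 1983).

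For $z\in\mathbb R_{\ge0}^D$, let $\theta_1\le\dots\le\theta_D$ be its sorted entries, and let $\theta_0=0$. For $0\le j<D$, put $\delta_j=\theta_{j+1}-\theta_j$, and let $b_j\in\{0,1\}^D$ indicate the entries of $z$ that exceed $\theta_j$.

**Lemma 2.** *If $h$ is a Boolean circuit of size $s$ with $D$ inputs, then an ordinary network of size $\mathrm{poly}(D,s)$ computes the map $z\mapsto(\delta_jh(b_j))_{0\le j<D}$ exactly.*

*Proof.* Minimum and maximum are ReLU networks, so a sorting network gives all the $\theta_j$. An entry that exceeds $\theta_j$ is at least $\theta_{j+1}$. Hence

$$\min\{\delta_j,\mathrm{ReLU}(z_e-\theta_j)\}=\delta_j\,b_{j,e}.$$

For each $j$, evaluate $h$ with truth values $0$ and $\delta_j$, using $\min$ for conjunction and $a\mapsto\delta_j-a$ for negation. ∎

**Proposition 5.** *A graph property with a circuit of size $s$ is computed by an ordinary network $N$ of size $\mathrm{poly}(n,s)$ that satisfies $N(P^TAP)=N(A)$ for all $A\in\mathbb R^{n\times n}$ and all permutation matrices $P$.*

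*Proof.* Extend the property by zero to Boolean matrices that are not adjacency matrices. Apply Lemma 2 to $z=(\mathrm{ReLU}(A),1)$, with $h$ computing the property and ignoring the last coordinate, and sum over $j$. Renumbering the nodes changes neither $\delta_j$ nor $h(b_j)$. If $A$ is Boolean, exactly one $\delta_j$ is nonzero. It equals $1$, and the corresponding $b_j$ is $(A,1)$. ∎

The same device gives an invariant network that distinguishes all weighted graphs. An IGN with this ability must have order $\Omega(n)$, by Cai et al. (1992).

**Proposition 6.** *There is an ordinary network $\Phi$ on $\mathbb R^{n\times n}$, with vector output and of size $\exp((\log n)^{O(1)})$, such that $\Phi(A)=\Phi(B)$ if and only if $B=P^TAP$ for some permutation matrix $P$.*

*Proof.* Babai (2019) computes a canonical form for graph isomorphism in quasipolynomial time. By the standard encoding of edge colors, this gives a complete invariant for $n\times n$ matrices with entries in $\{0,\dots,n^2\}$ under renumbering of the nodes.

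For $e,e'\in[n]^2$, put $z_{e,e'}=\mathrm{ReLU}(A_e-A_{e'})$. Let $h(b)$ be the complete invariant of the integer matrix $e\mapsto\sum_{e'}b_{e,e'}$. Let $\Phi(A)$ consist of the sorted entries of $A$ and the vectors $\delta_jh(b_j)$. This map is invariant, and Lemma 2 bounds its size.

It remains to recover $A$ from $\Phi(A)$ up to renumbering. The sorted entries determine $A$ if it is constant, and in any case they determine all the $\theta_j$. If $A$ is not constant, let $j$ be the last index with $\theta_j=0$. Then $\delta_j>0$, so $h(b_j)$ can be recovered. It determines, up to renumbering, the matrix whose entry at $e$ counts the entries of $A$ smaller than $A_e$. Together with the sorted list, this count determines $A_e$. ∎
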